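# How Far Can Covariates Move a Rank-Rank Regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rank-rank regression can use marginal ranks or ranks conditional on covariates. We ask how far apart the resulting slopes can be, given how well the covariates predict the outcomes. We show that the correlation between the marginal and the conditional rank of a variable is one minus Chatterjee's coefficient $\xi$ of that variable on the covariates. This identity gives bounds on the slopes in current use. We prove that the bound for changing one of the two ranks is sharp over an explicit region of parameters. The largest possible change in the slope is $\sqrt{2\xi}$ if and only if $\xi\le 1/8$. For an omitted covariate, we find the exact first-order range of the bias at every observed distribution with a positive continuous copula density. The bias is of order $\sqrt\xi$, even when the omitted covariate is independent of one of the two variables.

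## 1. Introduction

The rank-rank regression (RRR) of a child's income $Y$ on a father's income $W$ measures persistence by Spearman's correlation. Chernozhukov, Fernández-Val, Meier, van Vuuren and Vella (2024), hereafter CFMVV, control for covariates $X$ by ranking both incomes conditionally on $X$. This is the conditional rank-rank regression (CRRR). Their variant CRRR′ keeps the marginal rank of $Y$ and conditions only the rank of $W$. Both differ from the common practice of adding $X$ as a regressor to the RRR (RRRX), because ranking and partialing out do not commute. For Swiss fathers and sons, CFMVV estimate an RRR slope of 0.202 and a CRRR slope of 0.126.

How strong must the covariates be to produce such a gap, and how much further could an omitted covariate move the slope? In linear regression, both questions are answered by $R^2$'s. That answer does not carry over, since the dependent variable of CRRR changes with the conditioning set. Indeed, a covariate with zero $R^2$ for both marginal ranks can move the slope by $1/2$.

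We show that the relevant measure of strength is Chatterjee's coefficient $\xi$. The marginal and the conditional rank of a variable have correlation exactly $1-\xi$, and classical correlation inequalities then bound the slopes.

Our first main result concerns the sharpness of these bounds. A conditional rank must be uniform in every group and must order each group as the marginal rank does. These requirements might be expected to rule out the extreme cases of a correlation inequality. We show that they do not rule them out when the covariates are weak, and that they do when the covariates are strong enough. On one branch of the bound we locate the transition exactly.

Our second main result holds the observed distribution fixed and adds an unobserved covariate. We obtain the exact first-order range of the resulting slope. Its width is proportional to $\sqrt\xi$, with constants that can be estimated from the data.

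The closest earlier work is Tu, Li and Shepherd (2024). They approximate the total Spearman correlation by a weighted sum of between- and within-cluster correlations, with weights based on rank intraclass correlations. Our results show that those weights alone cannot make the approximation error small. The CRRR slope is the covariate-adjusted Spearman correlation of Liu et al. (2018). Justus and Vieira (2026) bound it using the conditional copulas, and Wang, Feng and Wang (2026) and Escanciano and Gazzei (2026) study its estimation. Ansari and Rockel (2025) find the joint range of $\xi$ and Spearman's correlation for a single pair of variables, whereas here $\xi$ involves a third variable. Devroye and Letac (2015) show that every $3\times3$ correlation matrix belongs to three uniform variables, but impose no conditional-rank structure. Our treatment of omitted covariates follows the approach of Cinelli and Hazlett (2020) and Chernozhukov et al. (2022), whose results concern functionals of regressions with a fixed dependent variable.

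**Outline.** Section 2 gives an example. Section 3 derives the identity and the bounds, and Section 4 establishes their sharpness. Section 5 treats omitted covariates. Section 6 returns to the Swiss estimates and Section 7 concludes. Proofs are in the Appendix.

## 2. A Conceptual Example

Let $X\in\{-1,1\}$ indicate two regions of equal size. Let $h$ be the piecewise linear function through $(0,0)$, $(1/4,1/2)$, $(3/4,-1/2)$ and $(1,0)$. For $0<b\le1/2$, set
$$
\mathrm P(Y\le t\mid X)=t+Xb\,h(t),\quad t\in[0,1],\qquad W=\tfrac12-Xh(Y).
$$
Then $Y$ is uniform, and its mean is $1/2$ in both regions. Since $\int g(h)\,\mathrm dh=0$ for every continuous $g$, the variable $h(Y)$ is uniform on $[-1/2,1/2]$ in each region. Hence $W$ is uniform and independent of $X$.

The regional rank of the child is
$$
U=Y+Xb\,h(Y)=Y-b\,(W-\tfrac12).
$$
Because $U$, $Y$ and $W$ have the same variance, $\mathrm{Cor}(Y,W)=b/2$ and $\mathrm{Cor}(U,W)=-b/2$. Table 1 reports two cases, with the coefficient $\xi=b^2/2$ defined in Section 3.

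**Table 1. Slopes in the example**

| $b$ | Largest change in rank | $\xi$ | RRR | RRRX | CRRR |
|---|---|---|---|---|---|
| 0.1 | 0.05 | 0.005 | 0.05 | 0.05 | −0.05 |
| 0.5 | 0.25 | 0.125 | 0.25 | 0.25 | −0.25 |

The region says nothing about the father and nothing about the child's mean rank, so RRRX equals RRR. It nevertheless reverses the sign of the slope. Children's national ranks are more dispersed in the region with positive persistence, which gives that region more weight in RRR. We show below that no covariate with the same $\xi$ that is independent of $W$ can produce a larger gap.

## 3. Marginal and Conditional Ranks

### 3.1. Ranks and slopes

Throughout, $Y$ and $W$ have continuous distributions conditional on $X$, almost surely. The covariates are otherwise arbitrary. Define
$$
\tilde U=F_Y(Y),\quad \tilde V=F_W(W),\quad U=F_{Y\mid X}(Y\mid X),\quad V=F_{W\mid X}(W\mid X).
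$$
All four ranks are uniform, and each of $U$ and $V$ is independent of $X$. The RRR, CRRR and CRRR′ slopes are
$$
\rho=\mathrm{Cor}(\tilde U,\tilde V),\qquad \rho_C=\mathrm{Cor}(U,V),\qquad \rho_C'=\mathrm{Cor}(\tilde U,V).
$$
The RRRX slope $\beta$ is the coefficient of $\tilde V$ in the least squares regression of $\tilde U$ on $\tilde V$, a constant and any set of square-integrable functions of $X$.

### 3.2. Strength of the covariates

Chatterjee's coefficient of $Y$ on $X$ is
$$
\xi_Y=6\int \mathrm{Var}\big[F_{Y\mid X}(y\mid X)\big]\,\mathrm dF_Y(y);
$$
see Dette, Siburg and Stoimenov (2013), Chatterjee (2021) and Azadkia and Chatterjee (2021). It vanishes if and only if $Y$ is independent of $X$, and it is less than one under our continuity assumption. We define $\xi_W$ in the same way.

**Lemma 3.1** (Rank Identity). $\;6\,\mathrm E(\tilde U-U)^2=\xi_Y$ *and* $\mathrm{Cor}(\tilde U,U)=1-\xi_Y$.

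**Comment 3.1** (Order of the Operators). The lemma is elementary. It says that $\xi_Y/6$ is the mean squared Wasserstein distance between the conditional law of $\tilde U$ and the uniform law, a quantity of the kind studied by Wiesel (2022). Here it measures the failure of ranking and partialing out to commute. Let $e$ be the residual from a regression of $\tilde U$ on functions of $X$, with fit $R^2$. Since $U$ is independent of $X$,
$$
\mathrm{Cor}(e,U)=(1-\xi_Y)/\sqrt{1-R^2}.
$$
The lemma also expresses $\xi_Y$ through ranks that a CRRR analysis already estimates.

### 3.3. Bounds on the slopes

**Theorem 3.1** (Bounds).

*(1) The CRRR′ and CRRR slopes satisfy*
$$
\big|\rho_C'-(1-\xi_Y)\rho_C\big|\le\sqrt{\xi_Y(2-\xi_Y)(1-\rho_C^2)}\qquad\text{and}\qquad|\rho_C'-\rho_C|\le\sqrt{2\xi_Y}.
$$

*(2) The RRR and CRRR slopes satisfy*
$$
|\arccos\rho-\arccos\rho_C|\le\arccos(1-\xi_Y)+\arccos(1-\xi_W).
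$$

*(3)* $|\rho_C'|\le1-\xi_Y$ *and* $|\beta|\le1/(1-\xi_W)$.

**Comment 3.2** (Ceilings). The RRRX slope is known to leave $[-1,1]$ (Chetverikov and Wilhelm, 2023), and part (3) says by how much. Take $K$ groups of equal size, with group indicators as regressors, and let $W=X+Y$ with $X\in\{1,\dots,K\}$ and $Y$ uniform and independent of $X$. Then $\beta=K=1/(1-\xi_W)$. The ceiling for $\rho_C'$ is attained whenever $V=U$.

## 4. The Exact Range of the Slopes

For $r\in(-1,1)$ and $\xi\in(0,1)$, let $S(r,\xi)$ be the supremum of $\rho_C'$ over all distributions with $\rho_C=r$ and $\xi_Y=\xi$. The attainable values of $\rho_C'$ form an interval with endpoints $-S(-r,\xi)$ and $S(r,\xi)$. Theorem 3.1 gives
$$
S(r,\xi)\le\bar S(r,\xi):=(1-\xi)r+\sqrt{\xi(2-\xi)(1-r^2)}.
$$
To state when equality holds, define
$$
b=\sqrt{\frac{\xi(2-\xi)}{1-r^2}},\qquad a=1-\xi-br,\qquad\gamma=\frac{1-a}{b}.\tag{4.1}
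$$
Equality requires the centered marginal rank of $Y$ to be $a(U-\frac12)+b(V-\frac12)$, at least in the limit. We proceed in three steps:

1. We show that this is equivalent to the existence of a random path with a bounded upward speed, a linear mean, and a prescribed amount of time at each level.
2. We construct such a path by reflecting a fixed path at a random time.
3. We rule out such a path for strong covariates by counting upward crossings.

**Theorem 4.1** (Exact Range).

*(1) If*
$$
a\ge2b\qquad\text{and}\qquad a(1-\gamma)\ge b(1+\gamma),\tag{4.2}
$$
*then* $S(r,\xi)=\bar S(r,\xi)$.

*(2) If $\gamma\le0$, then $S(r,\xi)=\bar S(r,\xi)$ if and only if $a\ge2b$.*

*(3) The supremum of $|\rho_C'-\rho_C|$ over all distributions with $\xi_Y=\xi$ equals $\sqrt{2\xi}$ if and only if $\xi\le1/8$.*

**Comment 4.1** (Scope). For each $r$, condition (4.2) holds for all small $\xi$, because $b\to0$, $a\to1$ and $\gamma\to r$. It holds whenever $|r|\le1/4$ and $\xi\le0.05$, since then $a/b>2.6$ and $\gamma<0.42$. When it holds at both $r$ and $-r$, the endpoints of the range of $\rho_C'$ are exactly
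$$
(1-\xi)r\pm\sqrt{\xi(2-\xi)(1-r^2)}.
$$

**Comment 4.2** (RRR versus CRRR). Replacing $W$ by $V$ leaves $\rho_C$, $\rho_C'$ and $\xi_Y$ unchanged, and makes $\rho=\rho_C'$. Theorem 4.1 therefore also gives the range of the RRR slope when $W$ is independent of $X$. In particular, under (4.2), Theorem 3.1(2) cannot be improved as a bound in terms of the sum of the two angles. In the distributions constructed in the proof, both marginal ranks have conditional mean $1/2$. The extreme cases are thus invisible to RRRX.

## 5. Omitted Covariates

The extreme distributions of Section 4 are singular, whereas a researcher usually faces a given smooth distribution. We now fix the law of $(Y,W,X)$ and add an unobserved covariate $H$, such that $Y$ and $W$ remain continuous conditional on $(X,H)$. Let $U_H$ and $V_H$ be the ranks conditional on $(X,H)$, and let $\rho_H=\mathrm{Cor}(U_H,V_H)$.

We measure the strength of $H$ by Chatterjee's coefficients $\xi_1$ of $U$ on $(X,H)$ and $\xi_2$ of $V$ on $(X,H)$. Thus $\xi_1=0$ if and only if $Y$ is independent of $H$ given $X$. Applying Theorem 3.1(2) to $(U,V)$ gives
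$$
|\arccos\rho_H-\arccos\rho_C|\le\arccos(1-\xi_1)+\arccos(1-\xi_2).\tag{5.1}
$$

To use more of the observed distribution, let $m_V=\mathrm E[V\mid U,X]$ and $m_U=\mathrm E[U\mid V,X]$, and define
$$
s_V^2=12\,\mathrm E(V-m_V)^2,\qquad d_V^2=12\,\mathrm E\big(\mathrm E[V\mid U,X,H]-m_V\big)^2\le s_V^2.
$$
Define $s_U$ and $d_U$ symmetrically. The constants $s_V$ and $s_U$ are identified, while $d_V$ and $d_U$ depend on $H$.

**Theorem 5.1** (Omitted Covariate Bias).

*(1) If $m_V$ and $m_U$ are $L$-Lipschitz in the rank argument, then*
$$
|\rho_H-\rho_C|\le d_V\sqrt{2\xi_1}+d_U\sqrt{2\xi_2}+(L+1)(\xi_1+\xi_2).
$$

*(2) Suppose that $X$ takes finitely many values and that, given each value, $(U,V)$ has a continuous positive density on $(0,1)^2$. For $\lambda_1,\lambda_2\ge0$, let $\mathcal H_\epsilon$ be the set of omitted covariates with $\xi_1\le\epsilon^2\lambda_1$ and $\xi_2\le\epsilon^2\lambda_2$. Then, for either sign,*
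$$
\lim_{\epsilon\downarrow0}\ \sup_{H\in\mathcal H_\epsilon}\frac{\pm(\rho_H-\rho_C)}{\epsilon}=s_V\sqrt{2\lambda_1}+s_U\sqrt{2\lambda_2}.
$$

**Comment 5.1** (Sum versus Product). The omitted variable bias of a linear regression slope is a product, and vanishes if either association is absent. The worst-case bias of CRRR is a sum. It remains of order $\sqrt{\xi_1}$ when $H$ is independent of $W$ given $X$. Part (1) identifies the source: $H$ can be uninformative about the father's rank and still change how that rank varies with the child's.

**Comment 5.2** (Explaining Away). A product does govern the stronger hypothesis that $Y$ and $W$ are independent given $(X,H)$. In that case $\rho_C=12\,\mathrm E[\mu_1\mu_2]$, where $\mu_1=\mathrm E[U-U_H\mid X,H]$ and $\mu_2=\mathrm E[V-V_H\mid X,H]$. Lemma 3.1 then gives $|\rho_C|\le2\sqrt{\xi_1\xi_2}$.

## 6. Empirical Illustration

We treat the estimates of CFMVV for sons, $\rho=0.202$ and $\rho_C=0.126$, as population values. Their arccosines differ by 0.0771. If the covariates were independent of the father's income, this gap would require $\xi_Y\ge0.00296$. By Theorem 4.1, there is a distribution with these two slopes, $\xi_W=0$ and $\xi_Y=0.003$. Hence the ratio $\rho_C/\rho=62\%$ does not by itself show that income distributions differ much between groups.

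By (5.1), an omitted covariate with $\xi_1=\xi_2$ cannot bring the CRRR slope to zero unless its strength is at least about 0.002. Theorem 5.1(2) shows that the square-root dependence behind this small number cannot be avoided. Making the two incomes conditionally independent is much harder, and requires a strength of at least 0.063.

## 7. Conclusion

Chatterjee's coefficient measures the distance between marginal and conditional ranks, and so controls the differences among RRR, CRRR and CRRR′. We suggest reporting it alongside these slopes. Two questions remain open. We have not determined $S(r,\xi)$ outside (4.2). When the covariates shift both variables by prescribed amounts, we have determined the range only to first order.

## Appendix A. Proofs of Section 3

### A.1. Proof of Lemma 3.1

Let $F_X(t)=\mathrm P(\tilde U\le t\mid X)$ and $z(t)=F_X(t)-t$. The function $z$ is continuous, has bounded variation, and vanishes at $0$ and $1$. Moreover $U=F_X(\tilde U)$ almost surely. Hence
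$$
\mathrm E[(U-\tilde U)^2\mid X]=\int_0^1z^2\,(\mathrm dt+\mathrm dz)=\int_0^1z^2\,\mathrm dt .
$$
Since $\mathrm EF_X(t)=t$, the expectation of the right side is $\xi_Y/6$. Finally, two uniform variables have correlation $1-6\,\mathrm E(U-\tilde U)^2$. ∎

### A.2. Proof of Theorem 3.1

Standardize the ranks to unit vectors in $L^2$. The first inequality in (1) is the Cauchy–Schwarz inequality for the components of $\tilde U$ and $V$ orthogonal to $U$. The second is the Cauchy–Schwarz inequality applied to $\rho_C'-\rho_C=12\,\mathrm E[(\tilde U-U)(V-\frac12)]$. Part (2) is the triangle inequality for angles along $\tilde U,U,V,\tilde V$.

For (3), note that given $X$, the rank $\tilde U$ is a nondecreasing function of $U$, and both $V$ and $1-V$ are distributed as $U$. The rearrangement inequality gives $|\rho_C'|\le\mathrm{Cor}(\tilde U,U)$.

Let $e$ be the residual of $\tilde V$ on the functions of $X$. Then $\mathrm{Cov}(e,V)=\mathrm{Cov}(\tilde V,V)=(1-\xi_W)/12$, so $\mathrm{sd}(e)\ge(1-\xi_W)/\sqrt{12}$. The result follows from $|\beta|\le\mathrm{sd}(\tilde U)/\mathrm{sd}(e)$. ∎

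## Appendix B. Proofs of Section 4

### B.1. A path representation

Let $a,b>0$ satisfy $\gamma=(1-a)/b\in(-1,1)$. Call $(a,b)$ *realizable* if, along some sequence of distributions of $(Y,W,X)$,
$$
\Delta:=12\,\mathrm E\big[\tilde U-\tfrac12-a(U-\tfrac12)-b(V-\tfrac12)\big]^2\to0 .
$$
A *path* is a right-continuous function $v$ on $[0,1]$ with $v(1)=\gamma/2$, for which we set $v(0-)=-\gamma/2$. It is *admissible* if:

- **(P1)** $t-bv(t)$ is nondecreasing, including the jump at $0$;
- **(P2)** the image of Lebesgue measure on $[0,1]$ under $v$ has density $a+b\,\mathrm{sgn}(\gamma)1\{|y|<|\gamma|/2\}$ on $[-\frac12,\frac12]$.

We call the density in (P2) the occupation density, and $\{|y|<|\gamma|/2\}$ the central band.

**Lemma B.1.** *The pair $(a,b)$ is realizable if and only if there is a random admissible path with*
$$
\mathrm Ev(t)=\gamma(t-\tfrac12),\qquad t\in[0,1].\tag{B.1}
$$

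*Proof.* The relation $a(F(t)-\frac12)=t-\frac12-bv(t)$ is a bijection between paths satisfying (P1) and distribution functions $F$ on $[0,1]$. Under it, (B.1) is equivalent to $\mathrm EF(t)=t$.

Let $Q$ be the quantile function of $F$, and put
$$
T_Q(u)=\big[Q(u)-\tfrac12-a(u-\tfrac12)\big]/b .
$$
The graph of $F$, with its jumps filled in, is a rectifiable curve from $(0,0)$ to $(1,1)$ in the $(t,u)$ plane. Along it, $y=[t-\frac12-a(u-\frac12)]/b$ satisfies $a\,\mathrm du=\mathrm dt-b\,\mathrm dy$. For continuous $g$, therefore,
$$
a\int_0^1g(T_Q(u))\,\mathrm du=\int_0^1g(v(t))\,\mathrm dt-b\int_{-\gamma/2}^{\gamma/2}g(y)\,\mathrm dy ,
$$
where the last integral is oriented. Thus (P2) holds if and only if $T_Q$ maps the uniform law on $[0,1]$ to the uniform law on $[-\frac12,\frac12]$.

Given the random path, let $X$ index it, and let $U$ be uniform and independent of $X$. Set $W=\frac12+T_Q(U)$ and $Y=Q(U)+\epsilon U$. The conditional ranks are $U$ and $W$. Since $Q(U)$ is uniform, $|\tilde U-Q(U)|\le\epsilon$. Hence $\Delta\to0$ as $\epsilon\downarrow0$.

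Conversely, suppose that $\Delta\to0$. Nondecreasing functions from $[0,1]$ to $[0,1]$ form a compact subset of $L^2$. Along a subsequence, the conditional quantile function $Q_X$ of $\tilde U$ therefore converges in law to a random $Q$. The variable $Q(U)$ is uniform, since this holds for each $Q_X$.

Let $\omega(Q)$ be the quadratic Wasserstein distance between the law of $T_Q(U)$, for fixed $Q$, and the uniform law on $[-\frac12,\frac12]$. The function $\omega$ is bounded and continuous. Since $V$ is uniform given $X$, we have $\mathrm E\,\omega(Q_X)^2\le\Delta/(12b^2)$. Hence $\omega(Q)=0$ almost surely, and the corresponding path is admissible and satisfies (B.1). ∎

### B.2. Construction of the path

**Lemma B.2.** *Under (4.2), the pair $(a,b)$ is realizable.*

*Proof.* We define paths on $[0,\frac12]$ with $v(\frac12)=0$, extend them by $v(1-t)=-v(t)$, and take right-continuous versions. The extension preserves slopes, downward jumps and (B.1). It therefore suffices to check (P1) and (B.1) on $[0,\frac12]$, and to check that $|v|$ has the occupation density of (P2) on $[0,\frac12]$. We repeatedly use $a+b\gamma=1$.

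**Step 1** (Reflected paths). Let $\tau=b(1+\gamma)/2$, so that $\frac12-\tau=(a-b)/2$. Let $P$ be piecewise linear through $(0,-\gamma/2)$, $(\tau,\frac12)$ and $(\frac12,0)$. Its slopes are $1/b$ and $-1/(a-b)$, and $|P|$ has the required occupation density. It is nonnegative from time $t_0=b\max(\gamma,0)/2$ onward.

For $T\in[t_0,\frac12]$, let $P^T$ equal $P$ before $T$ and $-P$ from $T$ onward. Then $|P^T|=|P|$, and the only possible jump is downward. All slopes are at most $1/b$ because $a\ge2b$. So $P^T$ is admissible.

Let $\sigma:[t_0,\frac12)\to[-1,1]$ be nonincreasing and right-continuous. Choosing $T$ with $\mathrm P(T>t)=(1+\sigma(t))/2$ gives
$$
\mathrm EP^T=P\ \text{ on }[0,t_0),\qquad \mathrm EP^T=\sigma P\ \text{ on }[t_0,\tfrac12).
$$

**Step 2** (The case $\gamma\le0$). Take $\sigma(t)=|\gamma|(\frac12-t)/P(t)$, or $\sigma=0$ if $\gamma=0$. This function takes values in $[0,1]$, is nonincreasing on $[0,\tau]$, and is constant afterwards. It yields (B.1).

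**Step 3** (The case $\gamma>0$). Let $t_1=a(1-\gamma)/2$. The second inequality in (4.2) says that $\tau\le t_1$. Let $D$ be piecewise linear through
$$
(0,-\gamma/2),\quad(t_0,-\tfrac12),\quad(t_1,-\gamma/2),\quad(\tfrac12,0).
$$
Its second slope is at most $1/b$, since $t_1-t_0\ge\tau-t_0=b/2$, and at least $1/a$, since $t_1-t_0\le t_1$. Its third slope is $1/(a+b)$. The occupation density of $|D|$ is $a$ outside the central band and $a+b$ inside it. So $D$ is admissible, and $|D|$ is convex on $[t_0,\frac12]$.

Use $D$ with probability $w=a\gamma\in(0,1)$, and $P^T$ otherwise. Condition (B.1) becomes
$$
(1-w)\,\mathrm EP^T(t)=N(t):=-\gamma(\tfrac12-t)-wD(t).
$$
On $[0,t_0]$, both $N$ and $(1-w)P$ are linear, agree at $0$, and vanish at $t_0$. So the condition holds there.

On $(t_0,\frac12)$, put $\sigma=N/[(1-w)P]$, extended to $t_0$ by continuity. It is constant on $(t_0,\tau]$, where $N$ and $P$ are linear and vanish at $t_0$. On $[\tau,\frac12)$,
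$$
\sigma(t)=\frac{\gamma(a-b)}{1-w}\left[\frac{a|D(t)|}{\frac12-t}-1\right].
$$
By convexity, $|D(t)|/(\frac12-t)$ is nonincreasing on $[t_0,\frac12)$, with initial value $1/a$ and final value $1/(a+b)$. Hence $\sigma$ is nonincreasing and
$$
0\ge\sigma\ge-\frac{b\gamma}{1-w}\cdot\frac{a-b}{a+b}\ge-1,
$$
because $1-w=a(1-\gamma)+b\gamma\ge b\gamma$. Step 1 now provides $T$, and Lemma B.1 completes the proof. ∎

### B.3. The obstruction

**Lemma B.3.** *If $\gamma\le0$ and $a<2b$, then $(a,b)$ is not realizable.*

*Proof.* Suppose that a random admissible path satisfies (B.1). By (P1), a path has no upward jumps and rises at speed at most $1/b$. Each upward crossing of an interval $I$ therefore spends time at least $b|I|$ in $I$.

**Step 1** (The case $\gamma<0$). In the central band the occupation density is $a-b<b$, so no subinterval of the band is crossed upward. For $0<y<|\gamma|/2$, the set $\{t:v(t)>y\}$ is then an initial segment of $[0,1]$. By (P2), its length is $\frac12-(a-b)y$. Since $\gamma>-1$ means $a-b<1$, the segment contains $\frac12-y$. Hence $\mathrm Ev(\frac12-y)\ge y>|\gamma|y$, which contradicts (B.1).

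**Step 2** (The case $\gamma=0$). Now $a=1$ and the occupation density is $1<2b$, so no interval is crossed upward twice. Because $v$ starts and ends at $0$, it cannot take signs in the order $+,-,+$ or $-,+,-$. Each sign occupies total time $\frac12$. So, almost everywhere, $v$ has one sign on $[0,\frac12)$ and the opposite sign on $[\frac12,1]$.

In either case $\int_0^{1/2}|v|\,\mathrm dt=1/8$. By (B.1), the two cases must be equally likely. If $v$ is positive first, then $v(t)\le t/b$. If it is negative first, then $v(\frac12)\ge0$, so $-v(t)\le(\frac12-t)/b$ for $t<\frac12$. Therefore, for almost every $t<\frac12$, the positive and negative parts satisfy
$$
\mathrm Ev^+(t)=\mathrm Ev^-(t)\le\frac{\min(t,\frac12-t)}{2b}.
$$
Integrating over $[0,\frac12]$ gives $1/16\le1/(32b)$. Thus $b\le\frac12$, a contradiction. ∎

### B.4. Proof of Theorem 4.1

The attainable triples $(\rho_C',\rho_C,\xi_Y)$ form a convex set. To mix two populations, replace $Y$ by its marginal rank in each and add the population label to $X$. This leaves $\tilde U$, $U$ and $V$ unchanged.

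Every $(r,\xi)\in(-1,1)\times(0,1)$ is attained by a trivariate normal distribution. Hence $S$ is finite and concave on this open rectangle, and therefore continuous. Replacing $W$ by $-W$ gives the lower endpoint $-S(-r,\xi)$.

The constants in (4.1) satisfy
$$
a^2+b^2+2abr=1,\qquad a+br=1-\xi,\qquad ar+b=\bar S.
$$
In parts (1) and (2) we have $a>0$. Then $|a-b|<1<a+b$, that is, $|\gamma|<1$.

For any distribution with $\rho_C=r$ and $\xi_Y=\xi$, Lemma 3.1 and the displayed identities give $\Delta=2b(\bar S-\rho_C')$. So $S=\bar S$ implies that $(a,b)$ is realizable.

Conversely, suppose that $\Delta\to0$ along a sequence. Taking the variance of $\tilde U$ gives $a^2+b^2+2ab\rho_C\to1$, so $\rho_C\to r$. Taking its covariances with $U$ and $V$ gives $\xi_Y\to\xi$ and $\rho_C'\to\bar S$. Continuity of $S$ yields $S=\bar S$.

Parts (1) and (2) now follow from Lemmas B.2 and B.3. For part (2), note that when $\gamma\le0$, the first inequality in (4.2) implies the second.

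For part (3), take $a=1$ and $b=\sqrt{2\xi}$. Every distribution with $\xi_Y=\xi$ has $\Delta=2b\,[b-(\rho_C'-\rho_C)]$, and replacing $W$ by $-W$ reverses the sign of the gap. If $\xi>1/8$, Lemma B.3 shows that $\Delta$ is bounded away from zero. If $\xi\le1/8$, the example of Section 2 has $\Delta=0$. ∎

## Appendix C. Proof of Theorem 5.1

Let $D_1=U_H-U$ and $D_2=V_H-V$. By Lemma 3.1, $\mathrm ED_j^2=\xi_j/6$. We have
$$
\rho_H-\rho_C=12\,\mathrm E[D_1V]+12\,\mathrm E[D_2U]+12\,\mathrm E[D_1D_2],\tag{C.1}
$$
and the last term is at most $\xi_1+\xi_2$ in absolute value.

**Step 1** (Upper bounds). Let $g(u,x)$ be bounded and $L$-Lipschitz in $u$, and let $G(u,x)=\int_0^ug(s,x)\,\mathrm ds$. Both $U$ and $U_H$ are uniform and independent of $X$, so $\mathrm E[G(U_H,X)-G(U,X)]=0$. A Taylor expansion gives $12\,|\mathrm E[D_1g(U,X)]|\le6L\,\mathrm ED_1^2=L\xi_1$. Since $D_1$ is a function of $(U,X,H)$,
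$$
12\,|\mathrm E[D_1V]|\le\sqrt{2\xi_1}\,\Big\{12\,\mathrm E\big(\mathrm E[V\mid U,X,H]-g(U,X)\big)^2\Big\}^{1/2}+L\xi_1 .
$$
The same argument applies to $\mathrm E[D_2U]$. Taking $g=m_V$ proves part (1).

For part (2), bound the expression in braces by $12\,\mathrm E(V-g(U,X))^2$. Let $\epsilon\downarrow0$, and then let $g$ approach $m_V$ in $L^2$. This gives the upper bound.

**Step 2** (A covariate of zero strength). Fix a small $\delta>0$ and a value of $X$, and let $c$ be the corresponding density of $(U,V)$. We decompose $c$ by the grid-and-permutation argument used for shuffles of copulas (Mikusiński, Sherwood and Taylor, 1992).

Let $p\ge1-4\delta$ be the mass of $[\delta,1-\delta]^2$. Let $f$ be the normalized restriction of $c$ to this square, with marginal densities $f_1$ and $f_2$. Cut the two sides into intervals $I_1,\dots,I_n$ and $J_1,\dots,J_n$, each of marginal mass $1/n$. For a permutation $h$ of $\{1,\dots,n\}$, let
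$$
f_h(u,v)=nf_1(u)f_2(v)\sum_i1\{u\in I_i,\ v\in J_{h(i)}\}.
$$
Each $f_h$ has the same marginals as $f$.

The matrix with entries $n\int_{I_i\times J_j}f$ is doubly stochastic. By Birkhoff's theorem, it is a convex combination of permutation matrices, with weights $\pi_h>0$. Put $f^\#=\sum_h\pi_hf_h$. On each cell, $f^\#/(f_1f_2)$ is an average of the continuous positive function $f/(f_1f_2)$. For large $n$, therefore, $(1-\delta)f^\#\le(1-\delta/2)f$, and all the intervals have length at most $\delta$.

Define
$$
c_h=c+(1-\delta)p\,(f_h-f^\#).
$$
Each $c_h$ has uniform marginals, $\sum_h\pi_hc_h=c$, and $c_h\ge(\delta/2)c+(1-\delta)pf_h$.

Do this for every value of $X$. Let $H=h$ with probability $\pi_h$, and let $(U,V)$ then have density $c_h$. Denote expectations under this law by $\mathrm E_0$. Each of $U$ and $V$ is independent of $(X,H)$. With probability at least $1-5\delta$, the pair lies in a cell selected by $H$. Hence $\mathrm E_0\mathrm{Var}_0(V\mid U,X,H)\le6\delta$, and likewise with $U$ and $V$ exchanged. It follows that
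$$
d_V^2\ge s_V^2-72\delta,\qquad d_U^2\ge s_U^2-72\delta .
$$

**Step 3** (Tilting). We suppress the dependence on the value of $X$. Put $e_h(u)=\mathrm E_0[V\mid U=u,X,H=h]-m_V$, so that $\sum_h\pi_he_h=0$. Approximate the $e_h$ in $L^2$ by smooth functions $\phi_h$ with compact support in $(0,1)$. Subtracting their weighted average, we may assume that $\sum_h\pi_h\phi_h=0$.

After rescaling, we obtain functions with
$$
6\,\mathrm E_0\phi_H(U)^2=1,\qquad 12\,\mathrm E_0[\phi_H(U)V]=12\,\mathrm E_0[\phi_H(U)e_H(U)]\ge\sqrt2\,d_V-\delta .
$$
Construct $\psi_h(v)$ symmetrically. Let $\chi$ be a smooth probability density with compact support in $(0,1)$, and replace $c_h$ by
$$
c_h(u,v)\pm\epsilon\Big[\sqrt{\lambda_1}\,\phi_h'(u)\chi(v)+\sqrt{\lambda_2}\,\chi(u)\psi_h'(v)\Big].
$$
For small $\epsilon$ these are densities, because $c_h\ge(\delta/2)c$ is bounded away from zero on compact subsets of $(0,1)^2$. Their $\pi$-average is still $c$, so the observed distribution is unchanged.

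Integrating the marginals gives $D_1=\pm\epsilon\sqrt{\lambda_1}\,\phi_H(U)$ and $D_2=\pm\epsilon\sqrt{\lambda_2}\,\psi_H(V)$. By the definition of Chatterjee's coefficient, $\xi_j=\epsilon^2\lambda_j$. By (C.1),
$$
\pm(\rho_H-\rho_C)\ge\epsilon\Big[\sqrt{\lambda_1}\,(\sqrt2\,d_V-\delta)+\sqrt{\lambda_2}\,(\sqrt2\,d_U-\delta)\Big]+O(\epsilon^2),
$$
where $d_V$ and $d_U$ are those of Step 2. Letting $\epsilon\downarrow0$ and then $\delta\downarrow0$ completes the proof. ∎
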